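# A critical volatility for the uniqueness of Arrow-Debreu prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of traded payoffs complete a one period market when asset prices are bounded. We ask whether they complete the Black-Scholes market. We consider $n$ jointly lognormal assets, finitely many piecewise polynomial options such as baskets and spreads, and a finite family of contracts $I^a(\log I)^b$ on an index $I$, closed under lowering $b$. Assuming that a call is traded on each asset or that correlations are nonnegative, we show that the prices of all products determine the state price measure if and only if $v<4\pi\Delta$. Here $v$ is an explicit variance and $\Delta$ is a lattice point density of the payoff semigroup. The products span a dense subspace of $L^p$ if and only if $pv<4\pi\Delta$. With nonnegative correlations, for instance, the contract $I\log I$ completes the market exactly when $\sigma_i^2T<2\pi$ for every asset.

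**Keywords:** Market completeness, moment determinacy, lognormal distribution, basket options, Müntz systems.

## 1 Introduction

The second fundamental theorem of asset pricing ties market completeness to the uniqueness of the pricing measure. With buy-and-hold strategies and a continuum of states, uniqueness requires infinitely many securities. Ross (1976) and Breeden & Litzenberger (1978) generate new securities by varying the strike of an option. D'Aspremont (2005) generates them by multiplication. He writes no arbitrage conditions on the *payoff semigroup*, formed by all products of finitely many traded payoffs, and shows that these products complete the market when the asset distribution has compact support.

Compact support excludes the Black-Scholes model. Suppose then that every product is quoted at its Black-Scholes price. Do these quotes identify the Arrow-Debreu prices? We find that basket and spread options never suffice, that a log contract on the index always does, and that the answer for an irrational power contract depends on the volatility.

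The oldest result on this question is the example of Stieltjes (1894), taken up by Heyde (1963), which shows that integer moments do not determine the lognormal law. Kleiber & Stoyanov (2013) treat the multivariate lognormal law. For unbounded assets, d'Aspremont (2003) follows Putinar & Vasilescu (1999) and adjoins an auxiliary rational payoff to the semigroup. Uniqueness of the measure becomes uniqueness of the auxiliary prices, which is left undecided. General determinacy criteria based on bounded functions and fibrations appear in Putinar & Schmüdgen (2008), and we use both ideas in an elementary form.

The closest analytic work concerns translates of a Gaussian, which in logarithmic coordinates are powers of a single lognormal variable. Their completeness in $L^2(\mathbb R)$ was studied by Zalik (1978), Sedletskii (1985), Vinnitskii & Shapovalovskii (1989) and Ascensi (2008). The role of a quadratic density of exponents comes from this literature, and we claim no novelty for the threshold constant in one variable.

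Those results do not settle the question for a market with several assets and options. Multiplying by option payoffs separates the regions between exercise boundaries, and a perturbation of the lognormal law must then preserve all moments region by region. Our main tool is an inequality that controls a portfolio by its integral over a thin tube crossing no exercise boundary. It resembles the Remez inequality of Borwein & Erdélyi (1997) for sparse Müntz systems, but holds in several variables, for quadratically dense exponents, and at the critical density itself. This gives a necessary and sufficient condition in every dimension, including its dependence on correlations.

The rest of this section defines the market and the two numbers $\Delta$ and $v$. Section 2 proves the estimates and then the main result. Section 3 works out the pricing and hedging of a spread option.

### 1.1 One Period Model

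Interest rates are zero, and the asset payoffs $x=(x_1,\dots,x_n)$ lie in $X=\mathbb R^n_+\setminus\{0\}$. Under the Black-Scholes measure $\mu$, the vector $\log x$ is Gaussian with mean $m$ and positive definite covariance $\Sigma$, where $\Sigma_{ii}=\sigma_i^2T$. The index is $I=x_1+\dots+x_n$. Other positive weights can be absorbed into $m$.

The market contains cash, the forwards $x_i$, and finitely many derivatives of two kinds.

* **Plain options.** There are finitely many affine functions $\ell_j$ such that each of these payoffs is a polynomial on every set where the signs of all $\ell_j$ (in $\{-,0,+\}$) are fixed. Calls, baskets, spreads, digitals and best-of options are plain.
* **Index contracts.** Write $\phi_{a,b}(I)=I^a(\log I)^b$ and $\mathbb N=\{0,1,\dots\}$. For each $(a,b)$ in a finite set $G\subset(\mathbb R_+\times\mathbb N)\setminus\{0\}$, the market trades $\phi_{a,b}(I)$ or a call $(\phi_{a,b}(I)-K)^+$. We include $(1,0)$ in $G$, and assume that $(a,b-1)\in G\cup\{0\}$ whenever $(a,b)\in G$ and $b\ge1$.

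Index contracts include power options, and the payoffs $\log I$ and $I\log I$ used to replicate variance and gamma swaps.

Let $\mathbb S$ be the semigroup of all finite products of traded payoffs. A *portfolio* is a finite linear combination of elements of $\mathbb S$. A *state price measure* is a probability measure $\nu$ on $X$ under which every $s\in\mathbb S$ is integrable, with $\mathbf E_\nu[s]=\mathbf E_\mu[s]$. The market is *complete* if $\mu$ is the only state price measure.

### 1.2 Density of the Payoff Semigroup

Take first $n=1$. If only the forward is traded, then $\mathbb S=\{x^k\}$, and multiplying the lognormal density by $1+\sin(2\pi(\log x-m)/\sigma^2T)$ changes no price. Now add $x^\theta$ with $\theta>0$ irrational. The quoted moments have orders $j+k\theta$, and about $r^2/2\theta$ of these orders lie below $r$. Meanwhile $\log\mathbf E_\mu[x^r]\sim\sigma^2Tr^2/2$. Both quantities are quadratic in $r$, and completeness will depend on their ratio.

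In general, let $\Gamma$ be the additive semigroup generated by $G\cup\{0\}$. It is again closed under lowering $b$. Set
$$N(r)=\#\{(a,b)\in\Gamma:a\le r\},\qquad \Delta=\lim_{r\to\infty}N(r)/r^2\in[0,\infty].$$

**Lemma 1.** *If $(0,1)\in G$, then $N(r)=\infty$. Otherwise $N(r)=cr^k+O(r^{k-1})$, where $c>0$ and $k$ is the rank of the group generated by $G$. In particular $\Delta$ exists, and $N(r)=\Delta r^2+O(r)$ whenever $\Delta<\infty$.*

**Proof.** The first claim is clear. Otherwise $a>0$ on $G$. Identify the group with $\mathbb Z^k$, extend $a$ to a linear form on $\mathbb R^k$, and let $\mathcal C$ be the cone generated by $G$. Then $\mathcal P=\mathcal C\cap\{a\le1\}$ is a full dimensional polytope.

Each point of $\mathcal C\cap\mathbb Z^k$ is the sum of an element of $\Gamma$ and one of the finitely many lattice points of $\sum_{g\in G}[0,1]g$. These lattice points are integer combinations of $G$. Hence $g_0+(\mathcal C\cap\mathbb Z^k)\subset\Gamma$ when $g_0$ is a large multiple of $\sum_{g\in G}g$. So $N(r)$ lies between the numbers of lattice points in $(r-a(g_0))\mathcal P$ and in $r\mathcal P$, both of which are $\operatorname{vol}(\mathcal P)r^k+O(r^{k-1})$. ∎

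The following values are typical, with $\theta>0$ irrational.

| Index contracts besides $I$ | Critical variance $4\pi\Delta$ |
|---|---|
| none, or rational powers only | $0$ |
| $I^\theta$ | $2\pi/\theta$ |
| $I\log I$ | $2\pi$ |
| both $I^\theta$ and $I\log I$ | $\infty$ |
| $\log I$ | $\infty$ |

### 1.3 Tail Variance

The model enters only through the number
$$v=\max_{s\in\mathbb R^n_+\setminus\{0\}}\frac{\|s\|_\infty^2}{s^T\Sigma^{-1}s}.\tag{1}$$
It governs the upper tail of $\log I$ over states in which no asset is close to zero. The Cauchy-Schwarz inequality gives $v\le\max_i\Sigma_{ii}$. If all correlations are nonnegative, taking for $s$ a column of $\Sigma$ shows that $v=\max_i\sigma_i^2T$.

## 2 Completeness Conditions

In the variable $z=\log I$, products of the functions $\phi_{a,b}$ span the space
$$E=\operatorname{span}_{\mathbb C}\{z^be^{az}:(a,b)\in\Gamma\}.$$
This is an algebra, and it is invariant under translation because $\Gamma$ is closed under lowering $b$. We first study $E$ with a Gaussian weight of arbitrary variance $u>0$, then add the remaining assets as variables. Positive constants $c,C$ may change from line to line, and we write $\lambda=\alpha+i\beta$.

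### 2.1 Exponential Sums with Gaussian Weights

The first lemma is a classical uniqueness statement of Carlson type.

**Lemma 2.** *Let $u<4\pi\Delta$. Let $\Phi$ be holomorphic for $\alpha>-1$, with $|\Phi(\lambda)|\le Ce^{u\alpha^2/2+C\alpha}$ for $\alpha\ge0$. If $\Phi^{(b)}(a)=0$ for all $(a,b)\in\Gamma$, then $\Phi=0$.*

**Proof.** If $(0,1)\in G$, then $\Phi$ has a zero of infinite order. Otherwise suppose $\Phi\ne0$, put $f(\xi)=\Phi(\sqrt\xi)$, and let $\xi_k$ be the zeros of $f$ in the right half plane. Carleman's formula (Levin 1980, Ch. V) reads
$$\begin{aligned}\sum_{1<|\xi_k|<R}\Big(\frac1{|\xi_k|}-\frac{|\xi_k|}{R^2}\Big)\cos\arg\xi_k={}&\frac1{2\pi}\int_1^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\log|f(iy)f(-iy)|\,dy\\&+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|f(Re^{i\vartheta})|\cos\vartheta\,d\vartheta+O(1).\end{aligned}$$
For $y,R\ge1$ we have $\log|f(\pm iy)|\le uy/4+C\sqrt y$ and $\log|f(Re^{i\vartheta})|\le CR$. The right side is therefore at most $(u/4\pi)\log R+O(1)$. The zeros at the points $a^2$ make the left side at least
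$$\int_1^R\big(N(\sqrt t)-N(1)\big)t^{-2}\,dt\ge\Delta'\log R-O(1)$$
for every $\Delta'<\Delta$. This contradicts $u<4\pi\Delta$. ∎

At and above the threshold, elements of $E$ are controlled by their right tails.

**Lemma 3.** *Let $u\ge4\pi\Delta$ and $L\ge0$. There is $B>0$ such that for all $g\in E$ and $R\ge1$,*
$$\max_{w\in\mathbb C,\ |w|\le R}|g(w)|\le e^{BR^2}\int_R^\infty|g(z)|\,e^{-z^2/2u-Lz}\,dz.\tag{2}$$

**Proof.** It suffices to prove (2) on $E_1=e^zE$ for every $L$, since we can then apply it to $e^zg$ with $L+1$. Let $(\lambda_k)$ list the numbers $a+1$, once for each $(a,b)\in\Gamma$. By Lemma 1, their counting function satisfies $|N_1(t)-\Delta t^2|\le Ct$ for $t>0$.

*Step 1: a generating function.* Put
$$D(\lambda)=\prod_k\big(1-\lambda^4/\lambda_k^4\big),\qquad F(\lambda)=e^{u\lambda^2/4}D(\lambda).$$
For $\lambda=re^{i\vartheta}$ with $|\sin2\vartheta|\ge1/2$,
$$\log|D(\lambda)|=-\operatorname{Re}\int_0^\infty\frac{4\lambda^4N_1(t)}{t(t^4-\lambda^4)}\,dt=\pi\Delta r^2|\sin2\vartheta|+O(r).$$
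The main term follows from $\int_0^\infty(s^2-\xi^2)^{-1}ds=\pi i/2\xi$ for $\operatorname{Im}\xi>0$, and the error term from $|t^4-\lambda^4|\ge(t^4+r^4)|\sin2\vartheta|$.

For fixed $r$, the modulus of each factor of $D$ increases with $|\sin2\vartheta|$. Since $\pi\Delta\le u/4$, it follows that for all $\lambda$,
$$\log|D(\lambda)|\le\tfrac u4r^2\max\{|\sin2\vartheta|,\tfrac12\}+Cr\le\tfrac u8(|\alpha|+|\beta|)^2+Cr.$$
Hence
$$\log|F(\lambda)|\le\tfrac u2\alpha^2-\tfrac u8(|\alpha|-|\beta|)^2+C|\lambda|.\tag{3}$$
When $\pi/8\le|\vartheta|\le\pi/6$, we have $\operatorname{Re}\lambda^4\le0$, so $|D|\ge1$, and also $\operatorname{Re}\lambda^2\ge r^2/2$. As $F$ has no zeros in $|\lambda|<1$,
$$|F(\lambda)|\ge ce^{u|\lambda|^2/8}\quad\text{on }Z=\{|\lambda|\le1/2\}\cup\{\pi/8\le|\arg\lambda|\le\pi/6\}.\tag{4}$$

*Step 2: point evaluations.* We interpolate $e^{\lambda w}$ at the $\lambda_k$ by the standard $\bar\partial$ method. Choose a smooth cutoff $\chi(\lambda)=\chi_1(|\lambda|)\chi_2(\arg\lambda)$ with values in $[0,1]$. It is to be supported in $\{|\lambda|\ge1/4,\ |\arg\lambda|\le\pi/6\}$ and equal to $1$ on $\{|\lambda|\ge1/2,\ |\arg\lambda|\le\pi/8\}$. Then $\bar\partial\chi$ is bounded and supported in $Z$. Let
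$$\kappa(w)=\sup_{|\arg\lambda|\le\pi/6}|e^{\lambda w}|\,e^{-u|\lambda|^2/16}.$$
We have $\kappa(w)\le e^{4|w|^2/u}$ for $w\in\mathbb C$, and $\kappa(w)\le1$ for real $w\le0$.

By (4), the function $h_w=e^{\lambda w}\bar\partial\chi/F$ is bounded by $C\kappa(w)e^{-u|\lambda|^2/16}$. Its Cauchy transform $\psi_w=h_w*\frac1{\pi\lambda}$ thus satisfies $\bar\partial\psi_w=h_w$ and $|\psi_w|\le C\kappa(w)$. Consequently
$$H_w(\lambda)=\chi(\lambda)e^{\lambda w}-F(\lambda)\psi_w(\lambda)$$
is entire. Near each $\lambda_k$ we have $\chi=1$ and $\psi_w$ is holomorphic, so $H_w$ agrees with $e^{\lambda w}$ at the $\lambda_k$, counting multiplicities.

On the support of $\chi$ we have $|\beta|\le\alpha$ and $|e^{\lambda w}|\le\kappa(w)e^{u\alpha^2/12}$. Together with (3), this gives
$$\int_{\mathbb R}|H_w(\alpha+i\beta)|\,d\beta\le C\kappa(w)e^{u\alpha^2/2+C|\alpha|},$$
and shows that $H_w\to0$ as $|\beta|\to\infty$, uniformly in vertical strips. By Cauchy's theorem,
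$$k_w(z)=\frac1{2\pi}\int_{\mathbb R}H_w(\alpha+i\beta)e^{-(\alpha+i\beta)z}\,d\beta$$
does not depend on $\alpha$. Taking $\alpha=z/u$ yields $|k_w|\le C\kappa(w)W$, where $W(z)=e^{-z^2/2u+C_0|z|}$ for a fixed $C_0\ge0$.

Fourier inversion gives $\int k_w(z)e^{\lambda z}dz=H_w(\lambda)$. Differentiating at the $\lambda_k$, we get $\int k_wg=g(w)$ for $g\in E_1$. Therefore
$$|g(w)|\le C\kappa(w)\int_{\mathbb R}|g|W,\qquad g\in E_1.\tag{5}$$

*Step 3: restriction to the tail.* Normalize $\int_{\mathbb R}|g|W=1$ and put $J=\int_R^\infty|g|W$. By (5), $|g|\le C$ on $(-\infty,0]$. So there is $R_1\ge1$, independent of $g$, such that $\int_{-\infty}^{-R}|g|W\le1/4$ for $R\ge R_1$. We claim that $J\ge e^{-CR^2}$ for these $R$.

We may assume $J\le1/4$. Then $\int_{-R}^R|g|W\ge1/2$, so $\max_{[-R,R]}|g|\ge c$. By (5), the primitive $\tilde g(w)=\int_R^wg$ is bounded by $e^{CR^2}$ on $|w|\le3R$. On $[R,2R]$ it is bounded by $e^{2R^2/u}J$.

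In the disc $|w|<3R$ slit along $[R,2R]$, the harmonic measure of the slit is at least an absolute constant $\epsilon>0$ on $|w|\le2R$. The maximum principle for $\log|\tilde g|$ gives $|\tilde g|\le e^{CR^2}J^\epsilon$ there. Cauchy's estimate then gives $c\le e^{CR^2}J^\epsilon$, which proves the claim. Combining it with (5),
$$\max_{|w|\le R}|g(w)|\le e^{CR^2}\int_R^\infty|g|W,\qquad g\in E_1,\ R\ge R_1.$$

*Step 4: translation.* Fix $z_0\ge\max\{R_1,u(C_0+L)\}$, and apply the last inequality to $g(\cdot-z_0)\in E_1$ with radius $R+z_0$. Since $W(z+z_0)\le Ce^{-z^2/2u-Lz}$ for $z\ge0$, we obtain (2). ∎

### 2.2 An Inequality on Thin Tubes

For the polynomial variables we use Krein's logarithmic integral argument (see Koosis 1988).

**Lemma 4.** *There is $C$ such that every polynomial $P$ in one variable satisfies*
$$\max_{|y|\le1}|P(y)|\le C\int_{\mathbb R}|P(e^t)|\,e^{-t^6}dt.$$

**Proof.** Write $y=2+\xi^2$ with $\xi=i\sqrt{2-y}$. Then $\xi$ stays in a compact subset of the upper half plane, so its Poisson kernel satisfies $\omega_\xi(s)\le C/(1+s^2)$. Let
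$$\varrho(s)=\frac{|s|}{2+s^2}\exp\big(-\log^6(2+s^2)\big),$$
and note that $\int|\log\varrho|\,\omega_\xi\le C$. Poisson's inequality for polynomials and Jensen's inequality give
$$\log|P(y)|\le\int\log|P(2+s^2)|\,\omega_\xi(s)\,ds\le C+\log\int|P(2+s^2)|\,\varrho(s)\,\omega_\xi(s)\,ds.$$
Bound $\omega_\xi$ by a constant and substitute $t=\log(2+s^2)$. ∎

Fix $d\ge1$ and $\gamma_2,\dots,\gamma_d\ge0$. With $t=(t_2,\dots,t_d)$ and $y=(y_2,\dots,y_d)$, define
$$c_j(z)=\gamma_jz+3j\sqrt z,\qquad\Omega=\{(z,t):z\ge R_0,\ \|t\|_\infty\le\sqrt z\},$$
$$U_R=\{(w,y)\in\mathbb C^d:|w|\le R,\ |y_j|\le e^{c_j(R)}\text{ for }2\le j\le d\}.$$
The polydiscs $U_R$ exhaust $\mathbb C^d$. We write $e^{c(z)+t}$ for the vector with entries $e^{c_j(z)+t_j}$. If $d=1$, the variables $t$ and $y$ are absent.

**Lemma 5.** *Let $u\ge4\pi\Delta$, $L\ge0$ and $V(z)=e^{-z^2/2u-Lz}$. For every sufficiently large $R_0$ there are $B,C$ such that every polynomial $g(z,y)$ in $y$ with coefficients in $E$ satisfies*
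$$\max_{U_R}|g|\le Ce^{BR^2}\int_\Omega\big|g(z,e^{c(z)+t})\big|\,V(z)\,dz\,dt,\qquad R\ge R_0.$$

**Proof.** Take $B$ from Lemma 3 and $R_0\ge1$. Since $\max_{U_R}|g|$ grows at most exponentially in $R$, the number
$$M=\sup_{R\ge R_0}e^{-BR^2}\max_{U_R}|g|$$
is finite.

For $(w,y)\in U_R$, apply Lemma 3 to $g(\cdot,y)$. For each $z\ge R$ we have $|y_j|\le e^{c_j(z)}$, so we can then apply Lemma 4 in each of the rescaled variables $y_je^{-c_j(z)}$. This gives
$$M\le C\int_{R_0}^\infty\int_{\mathbb R^{d-1}}\big|g(z,e^{c(z)+t})\big|\,e^{-\|t\|_\infty^6}\,V(z)\,dt\,dz,\tag{6}$$
where $C$ depends neither on $g$ nor on $R_0$.

Suppose $\tau=\|t\|_\infty>\sqrt z$. Then $R_0\le z\le4\tau^2$ and $c_j(z)+t_j\le c_j(4\tau^2)$. The point $(z,e^{c(z)+t})$ thus lies in $U_{4\tau^2}$, where $|g|\le Me^{16B\tau^4}$. So the part of (6) outside $\Omega$ is at most
$$CM\int_{R_0}^\infty V(z)\,dz\int_{\mathbb R^{d-1}}e^{16B\|t\|_\infty^4-\|t\|_\infty^6}\,dt.$$
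For $R_0$ large, independently of $g$, this is at most $M/2$ and can be moved to the left side. ∎

### 2.3 Main Result: The Critical Variance

**Theorem 6.** *In the market of §1.1, suppose that a call $(x_i-K_i)^+$ with $K_i>0$ is traded on each asset, or that all correlations are nonnegative. Then:*

*(i) the market is complete if and only if $v<4\pi\Delta$;*

*(ii) for $1\le p<\infty$, portfolios are dense in $L^p(\mu)$ if and only if $pv<4\pi\Delta$.*

*Both conditions remain necessary without the hypothesis on calls and correlations. If $v\ge4\pi\Delta$, there are state price measures $\nu\ne\mu$ with $1/2\le d\nu/d\mu\le3/2$.*

We prove sufficiency in §2.4 and necessity in §2.5.

### 2.4 Market Completeness

**Proposition 7.** *Let $\eta$ be a finite signed measure on $X$ for which every portfolio is integrable with integral zero. Suppose that for some $0<u<4\pi\Delta$,*
$$\int I^k\,d|\eta|\le Ce^{uk^2/2+Ck},\qquad k\in\mathbb N.$$
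*Then $\eta=0$.*

**Proof.** Let $\Pi$ be the product of $I$ and of all index contracts that are calls. Then $0\le\Pi\le C(1+I^C)$, and the set $\{\Pi=0\}$ is bounded. Where $\Pi\ne0$, each $\phi_{a,b}(I)$ with $(a,b)\in G$ equals a traded payoff plus a constant. Hence $q\Pi I\phi_{a,b}(I)$ is a portfolio for every polynomial $q(x)$ and every $(a,b)\in\Gamma$.

The function $\Phi(\lambda)=\int q\Pi I^{1+\lambda}d\eta$ therefore satisfies the hypotheses of Lemma 2, and vanishes. Its values on the imaginary axis form the Fourier transform of the image of $q\Pi I\eta$ under $\log I$, so this image is zero. In particular $\int_{I\le r}q\Pi I\,d\eta=0$ for all $r$ and $q$. By the Weierstrass theorem, $\Pi I\eta=0$. Thus $\eta$ is carried by the bounded set $\{\Pi=0\}$. As it annihilates polynomials, it is zero. ∎

**Proof of sufficiency in Theorem 6.** For (i), let $\nu$ be a state price measure, and put $\eta=\nu-\mu$ and $p=1$. For (ii), put $\eta=h\mu$, where $h$ lies in the dual of $L^p(\mu)$ and annihilates portfolios. In both cases we must show that $\eta=0$.

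Suppose $Y\subset X$ is a Borel set such that $\eta|_Y$ annihilates portfolios and
$$\int_YI^r\,d\mu\le Ce^{vr^2/2+Cr},\qquad r\ge0.\tag{7}$$
In case (i) we have $\int_YI^kd|\eta|\le\int_YI^kd(\nu+\mu)=2\int_YI^kd\mu$. In case (ii), Hölder's inequality gives $\int_YI^kd|\eta|\le C(\int_YI^{pk}d\mu)^{1/p}$. Either way, Proposition 7 applies with $u=pv$, and $\eta|_Y=0$.

If correlations are nonnegative, then $v=\max_i\Sigma_{ii}$. The bound $I^r\le n^r\sum_ix_i^r$ gives (7) for $Y=X$, and we are done.

Suppose instead that a call is traded on each asset. Then each $\min(x_i,K_i)$ is a portfolio. For any portfolio $g$, the image of $g\eta$ under $x\mapsto(\min(x_i,K_i))_i$ has compact support and annihilates polynomials, so it is zero. It follows that the restriction of $\eta$ to
$$Y_\delta=\{x:\min_ix_i\ge\delta\},\qquad0<\delta<\min_iK_i,$$
annihilates portfolios.

On $Y_\delta$ put $s=\log(x/\delta)\ge0$. Then $I\le n\delta e^{\|s\|_\infty}$, and by (1) the density of $s$ is at most $C\exp(-\|s\|_\infty^2/2v+C\|s\|_\infty)$. Integrating gives (7), so $\eta|_{Y_\delta}=0$. Letting $\delta\to0$, we see that $\eta$ vanishes on $(0,\infty)^n$. This set carries $\mu$, and in case (i) it then also carries the probability measure $\nu$. Hence $\eta=0$. ∎

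### 2.5 Market Incompleteness

We place the tube of Lemma 5 along a maximizing direction in (1). Let $Q=\Sigma^{-1}$, and let $\gamma$ be a maximizer with $\|\gamma\|_\infty=1$. If $\gamma_j=1$, the function $s\mapsto v\,s^TQs-s_j^2$ is nonnegative on $\mathbb R^n_+$ and vanishes at $\gamma$. Hence $v(Q\gamma)_i=\delta_{ij}$ whenever $\gamma_i>0$, which can hold for only one such $j$. After relabeling the assets, there is thus $1\le d\le n$ with
$$\gamma_1=1,\qquad0<\gamma_j<1\ \text{ and }\ (Q\gamma)_j=0\quad(2\le j\le d),\qquad\gamma_j=0\quad(j>d).\tag{8}$$

Write $x=(x',x'')$ with $x'=(x_1,\dots,x_d)$, and fix $x''$ with positive entries. If $d=n$ there is nothing to fix. Map the tube $\Omega$ into the state space by
$$x_j=e^{c_j(z)+t_j}\quad(2\le j\le d),\qquad x_1=e^z-x_2-\dots-x_n,\tag{9}$$
so that $I=e^z$.

As $z\to\infty$ in $\Omega$, we have $x_1/e^z\to1$ uniformly. Moreover, the ratio of any two of $1,x_1,\dots,x_d$ tends uniformly to $0$ or to $\infty$. When two of the $\gamma_j$ coincide, this is ensured by the terms $3j\sqrt z$. A nonzero affine function of $x'$ is therefore eventually dominated by a single one of its terms. For large $R_0$, each $\ell_j(\cdot,x'')$ either vanishes identically or has a constant nonzero sign on the tube.

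Let $\mathcal O(x'')$ be the set of $x'\in(0,\infty)^d$ at which all $\ell_j$ have these same signs and all calls among the index contracts are strictly in the money. This set is open, and it contains the image of the tube for large $R_0$.

**Proposition 8.** *Let $1\le p<\infty$ and $pv\ge4\pi\Delta$. If $f$ is a limit of portfolios in $L^p(\mu)$, then for almost every $x''$, the function $f(\cdot,x'')$ agrees almost everywhere on $\mathcal O(x'')$ with a real analytic function.*

**Proof.** Along a subsequence, the portfolios converge to $f$ in $L^p$ of the conditional law $\mu(\cdot\mid x'')$ for almost every $x''$. Fix such an $x''$. The constants below may depend on it.

On the tube, $\log x-m=z\gamma+e$, where $e_j=O(\sqrt z)$ for $2\le j\le d$ and $e_j=O(1)$ for the other $j$. By (8) we have $(Q\gamma)^Te=O(1)$, so
$$(\log x-m)^TQ(\log x-m)=z^2/v+O(z).$$
The map $(z,t)\mapsto\log x'$ given by (9) is injective, with Jacobian $I/x_1\ge1$. The conditional density $\varphi$ in the coordinates $(z,t)$ thus satisfies
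$$\varphi(z,t)\ge ce^{-z^2/2v-L_0z}\quad\text{on }\Omega,$$
for some $L_0\ge0$ and all large $R_0$.

On $\mathcal O(x'')$, plain options are polynomials, index contracts are elements of $E$ evaluated at $\log I$, and $x_1=I-x_2-\dots-x_n$. So each portfolio coincides there with $g(\log I,x_2,\dots,x_d)$ for a unique function $g$ of the kind considered in Lemma 5.

Apply that lemma with $u=pv$ and $L=L_0+1$. We have $V\le C\varphi^{1/p}e^{-z}$ on $\Omega$, and $e^{-z}$ is bounded and integrable on $\Omega$. Hölder's inequality gives
$$\max_{U_R}|g|\le Ce^{BR^2}\Big(\int_\Omega\big|g(z,e^{c(z)+t})\big|^p\varphi\,dz\,dt\Big)^{1/p}.$$
The last factor is at most the conditional $L^p$ norm of the portfolio. The entire functions attached to our subsequence are therefore uniformly Cauchy on each $U_R$. Their limit is entire, and it represents $f$ almost everywhere on $\mathcal O(x'')$. ∎

**Proof of necessity in Theorem 6.** Let $f$ be a bounded increasing function of $x_1$ with a jump at every positive rational. It does not agree almost everywhere with a continuous function on any nonempty open set. If $pv\ge4\pi\Delta$, Proposition 8 shows that $f$ is not a limit of portfolios in $L^p(\mu)$, which proves (ii).

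For $p=1$, the Hahn-Banach theorem then provides $h$ with $|h|\le1/2$ such that $h\mu$ annihilates all portfolios, including cash, but not $f$. Thus $(1\pm h)\mu$ are state price measures different from $\mu$. Neither calls nor a sign condition on correlations were used in this subsection. ∎

## 3 Example: Spread Options

We return to the two asset example of d'Aspremont (2005). The market contains two forwards with volatilities $\sigma_1,\sigma_2$ and correlation $\rho\in(-1,1)$, and two calls $(x_i-K_i)^+$ with $K_i>0$. We add one contract on $I=x_1+x_2$. It pays either $I^\theta$ with $\theta>0$ irrational, or $I\log I$, in which case we set $\theta=1$. All products of these securities are quoted, but the spread option $f=(x_1-x_2-K)^+$ is not.

Here $4\pi\Delta=2\pi/\theta$. When $\rho<0$, the entries of $\Sigma^{-1}$ are positive and the maximum in (1) is attained on a coordinate axis. So in all cases
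$$v=T\max(\sigma_1^2,\sigma_2^2)\,\big(1-\min(\rho,0)^2\big).$$

**Corollary 9.** *In this market, all state price measures give the spread option the same price if and only if $\theta v<2\pi$. Portfolios replicate it with arbitrarily small mean square error under $\mu$ if and only if $\theta v<\pi$.*

**Proof.** Sufficiency follows from Theorem 6. For necessity we use Proposition 8. If $d=2$, then $\mathcal O=\{x_1>K_1,\ x_2>K_2\}$, and the line $x_1-x_2=K$, on which $f$ has a kink, crosses this set. If $d=1$, one asset $x_j$ is fixed, and $\mathcal O=\{x_i>K_i\}$ for the other asset $x_i$. The kink lies in this set for all large $x_j$.

In both cases $f$ is outside the $L^p(\mu)$ closure of portfolios when $p\theta v\ge2\pi$. Taking $p=2$ gives the second claim. For $p=1$, the Hahn-Banach argument above gives state price measures $(1\pm h)\mu$ that price $f$ differently. ∎

As an illustration, take the contract $I\log I$, a nonnegative correlation, and a largest volatility of 80%. The price of the spread option is determined up to a maturity of about 9.8 years, but mean square replication fails beyond about 4.9 years. Between these maturities the option has a unique price, yet the variance of the static hedging error is bounded away from zero. Berg & Thill (1991) discovered that determinacy need not imply $L^2$ density, using rotation invariant measures in several variables. Here the same separation occurs for the lognormal law over a whole interval of volatilities.

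## 4 Conclusion

With a call on each asset or with nonnegative correlations, products of the payoffs in §1.1 complete the Black-Scholes market exactly when $v<4\pi\Delta$. Further basket or spread options do not move this threshold.

One case is not settled here. If some correlations are negative and some asset has no traded call, our proofs give completeness when $\max_i\Sigma_{ii}<4\pi\Delta$ and incompleteness when $v\ge4\pi\Delta$, and leave the intermediate range open.
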